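# The Limits of Encoding Temporal Constraints as Horn DLRs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which finite languages of order-definable temporal relations can be translated into Horn Disjunctive Linear Relations (Horn DLRs), one constraint at a time and preserving satisfiability. There are four cases for instances with $n$ time points. Either one fixed translation works; or one real variable per time point suffices, but no fixed translation works; or $\Theta(n)$ real variables per time point are necessary and sufficient; or no translation exists for large $n$. Each case contains tractable languages, and for one of them exactly $n-1$ real variables are needed. We also prove that a finite-domain language has such a translation if and only if it has bounded width. The lower bounds use no complexity assumption.

## Introduction

Many tractable formalisms for temporal reasoning are known, and most came with an algorithm of their own. Jonsson and Bäckström (1996) proposed Horn DLRs as a common framework (see also Koubarakis 2001). A Horn DLR is a disjunction of linear disequations and at most one linear equation or inequality. They decided satisfiability of sets of Horn DLRs by linear programming, and translated the ORD-Horn algebra and several metric formalisms into them. They also noted two tractable classes of Meiri (1991) for which they saw no translation.

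Since then, Bodirsky and Kára (2010) have found all tractable languages of relations definable from the order of time points, assuming P ≠ NP. It is therefore possible to ask exactly how far the unification extends. Looking at which relations Horn DLRs can *define* does not answer this question. The relation $x>y\lor x>z$ cannot be defined, yet in instances built from it we may replace it by $2x>y+z$ without changing satisfiability. A translation may also use auxiliary variables, and it may represent each time point by many real numbers.

As an example of what can go wrong, suppose that three alarms $x,y,z$ each ring once, and that we are told the following.

- Alarms $x$ and $y$ ring together, unless $z$ rings before both.
- Alarms $y$ and $z$ ring together, unless $x$ rings before both.
- Neither of these two pairs rang together.

The statements are inconsistent, and they belong to a tractable language. Take any constraint-by-constraint translation into Horn DLRs that accepts all consistent descriptions of $n$ alarms. We will see that it also accepts this description, unless it uses at least $n-1$ real variables per alarm. We will also see that $n-1$ suffice.

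Our main result, Theorem 20, classifies all finite temporal languages in this way. It shows that fixed translations exist exactly for the languages preserved by a constant, by the operation $\mathit{ll}$, or by its dual. For the other languages it gives the number of real variables needed, up to a constant factor. Theorem 22 settles the same question for finite domains. The closest earlier work is by Rydval and Spiess (2026), who construct translations that grow with $n$. We determine when growth is unavoidable, and how many variables it requires.

We first define encodings and recall what is needed about temporal languages. We then prove the lower bounds, give matching encodings, and treat finite domains. The paper ends with a comparison with earlier work, including Meiri's classes, and a short discussion.

## Languages and Encodings

We write $[n]=\{1,\dots,n\}$.

**Definition 1** A *language* $\Gamma$ is a finite set of non-empty relations over a domain $D$. An *instance* is a finite set of constraints $R(x_1,\dots,x_r)$ with $R\in\Gamma$. It is *satisfiable* if some assignment of values in $D$ to its variables makes all constraints true.

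**Definition 2** An *encoding* of $\Gamma$ of *dimension* $d\ge1$ assigns to each $r$-ary $R\in\Gamma$ a *gadget*
$$\hat R=\{(v_1,\dots,v_r)\in(\mathbb R^d)^r:\ \exists u\ \Phi_R(v_1,\dots,v_r,u)\}.$$
Here $u$ is a tuple of real variables, and $\Phi_R$ is a finite set of Horn DLRs with rational coefficients. The *size* of the encoding is $d$ plus the total bit length of the $\Phi_R$. The encoding *accepts* an instance if the instance is satisfiable over $\mathbb R^d$ when each $R$ is read as $\hat R$.

Acceptance is thus satisfiability of a set of Horn DLRs. The translations of Jonsson and Bäckström have this form.

**Definition 3** An encoding is *$n$-correct* if, among instances with at most $n$ variables, it accepts exactly the satisfiable ones. It is *correct* if it is $n$-correct for all $n$. Let $d_\Gamma(n)$ be the least dimension of an $n$-correct encoding, or $\infty$ if there is none.

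A *representation* of a finite set $F\subseteq D$ is a map $t\mapsto a_t$ from $F$ to $\mathbb R^d$ that sends $R\cap F^r$ into $\hat R$ for every $R\in\Gamma$.

An $n$-correct encoding has a representation of every $F$ with $|F|\le n$. To see this, apply it to the instance consisting of all true constraints on $F$.

A relation is *pp-definable* in $\Gamma$ if it can be defined from $\Gamma$ and equality by conjunction and existential quantification. We say that $\Gamma$ *pp-constructs* $\Delta$ if $\Delta$ is homomorphically equivalent to a language over some power $D^k$ whose relations, read as relations over $D$, are pp-definable in $\Gamma$. A language is *temporal* if $D=\mathbb Q$ and its relations are first-order definable in $(\mathbb Q;<)$.

**Lemma 4** Suppose that $\Gamma$ pp-constructs $\Delta$. Each encoding $E$ of $\Gamma$ induces an encoding $E'$ of $\Delta$, with the following properties.

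1. For every $m$ there is an $n$, independent of $E$, such that $E'$ is $m$-correct if $E$ is $n$-correct.
2. Suppose that $\Gamma$ is temporal and the relations of $\Delta$ are pp-definable in $\Gamma$, with at most $q$ quantified variables each. Then $E'$ has the dimension of $E$, and it has a representation of $[N]$ if $E$ is $((q+1)N+q)$-correct.

**Proof:** Homomorphically equivalent languages have the same satisfiable instances, so we may assume that $\Delta$ is the language over $D^k$. Obtain $E'$ by substituting the gadgets of $E$ into the pp-definitions.

An instance $I$ of $\Delta$ with $m$ variables has a bounded number of constraints. Expanding the definitions and merging equated variables gives an instance $I^*$ of $\Gamma$ of bounded size. Now $I$ is satisfiable iff $I^*$ is, and $E'$ accepts $I$ iff $E$ accepts $I^*$. This proves (1).

For (2), form $F$ by adding $q$ rationals to each of the $N+1$ gaps of $[N]$. Only the order of the witnesses matters, so every tuple over $[N]$ in a relation of $\Delta$ has witnesses in $F$. A representation of $F$ for $E$ therefore restricts to one of $[N]$ for $E'$. □

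## Temporal Languages

Three relations will be important:
$$\begin{aligned}
M(x,y,z)&\iff x=y\ \lor\ (z<x\land z<y),\\
O(x,y,z)&\iff x\ge y\ \lor\ x\ge z,\\
X(x,y,z)&\iff\text{the minimum of }x,y,z\text{ is attained exactly twice}.
\end{aligned}$$
The relation $M$ is called $R^{\rm mix}$ by Bodirsky, Greiner, and Rydval (2022).

An operation *preserves* a language if each relation is closed under applying it coordinatewise. We use $\min$ and the following binary operations of Bodirsky and Kára (2010).

- $\mathit{lex}$ is an injection that orders $\mathbb Q^2$ lexicographically.
- $\pi\pi$ satisfies $\pi\pi(a,b)\le\pi\pi(a',b')$ iff either $a\le0$ and $a\le a'$, or $a,a'>0$ and $b\le b'$.
- $\mathit{ll}(a,b)=\mathit{lex}(\pi\pi(a,b),\mathit{lex}(a,b))$.
- $\mathit{mi}(a,b)$ is $\alpha(a)$ if $a=b$, is $\beta(b)$ if $a>b$, and is $\gamma(a)$ if $a<b$. Here $\alpha(a)<\beta(a)<\gamma(a)<\alpha(a')$ whenever $a<a'$.

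The *dual* of a relation or operation is obtained by reversing time. A language and its dual have the same satisfiable instances, and hence the same encodings.

We rely on the following known results. Parts (a)–(d) can be found in (Bodirsky, Greiner, & Rydval 2022, Section 2.5 and Theorem 1.4). Part (c) is due to Bodirsky and Kára (2010), and part (e) is from (Bodirsky & Rydval 2023, Theorem 1.3).

**Theorem 5** Let $\Gamma$ be a temporal language.

(a) Consider clauses $x\circ_1y_1\lor\dots\lor x\circ_ky_k$ with $\circ_i\in\{\ne,>,\ge\}$. A temporal relation is preserved by $\min$ iff it is a conjunction of such clauses without $\ne$. It is preserved by $\mathit{mi}$ iff it is a conjunction of such clauses with at most one $\ge$ each. In both cases it is preserved by $\pi\pi$.

(b) A temporal relation is preserved by $\mathit{ll}$ iff it is a conjunction of clauses
$$x_1>x_2\lor\dots\lor x_1>x_m\lor(x_1=\dots=x_m)\lor\bigvee_i y_i\ne z_i,$$
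where the disjunct $x_1=\dots=x_m$ may be omitted.

(c) Either $\Gamma$ is preserved by a constant, or it is preserved by all permutations of $\mathbb Q$, or it pp-defines one of $<$, Betw, Cycl and Sep. Here Betw$(x,y,z)$ says that $y$ is strictly between $x$ and $z$. Cycl$(x,y,z)$ is $x<y<z\lor y<z<x\lor z<x<y$. Sep$(x,y,u,v)$ says that the four points are distinct and exactly one of $u,v$ is between $x$ and $y$.

(d) If $\Gamma$ contains $<$ and is preserved by $\min$ or $\mathit{mi}$, but by no binary injection, then it pp-defines $M$ or the dual of $M$.

(e) If $\Gamma$ is preserved by none of $\min$, $\mathit{mi}$, $\mathit{ll}$, their duals and the constants, then it pp-constructs $\{X\}$ or the Boolean one-in-three relation.

The next lemma puts (c) and (d) into the form we need. Its arguments are standard in this area.

**Lemma 6** Suppose that a temporal language $\Gamma$ is preserved by $\min$ or $\mathit{mi}$, but neither by $\mathit{ll}$ nor by a constant. Then $\Gamma$ pp-defines $<$, and it pp-defines $M$ or its dual.

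**Proof:** By Theorem 5(a), $\pi\pi$ preserves $\Gamma$. Suppose that a relation preserved by $\pi\pi$ contains a tuple whose unique least entry is $x$. Then it is closed under moving $x$ to the front of any tuple. This fails for Betw, Cycl and Sep, as shown by the tuples $z<y<x$, $z<x<y$ and $y<u<x<v$. So none of these is pp-definable.

Suppose that all permutations preserve $\Gamma$. We may then view tuples as partitions of the coordinates. Let $s,t\in R$, and let $W$ be a union of classes of $s$. After permuting values, $\pi\pi$ gives a tuple of $R$ whose classes are those of $s$ on $W$ and those of $t$ restricted to the complement of $W$. Apply this again, to the result and $t$, with the complement in place of $W$. This splits the classes of $t$ along $W$. Repeating for each class $W$ of $s$, we find the common refinement of $s$ and $t$ in $R$. Hence every binary injection, including $\mathit{ll}$, preserves $\Gamma$. This is a contradiction, so $<$ is pp-definable by Theorem 5(c).

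Finally, suppose that a binary injection preserves $\Gamma$. On arbitrarily large grids it induces a lexicographic order, for some choice of dominant coordinate and of directions (Fishburn & Graham 1993). An operation $g$ inducing this order on $\mathbb Q^2$ then preserves $\Gamma$. We may take the first coordinate to be dominant, and its direction is increasing because $<$ is preserved. Either $g(x,y)$ or $g(x,g(x,y))$ induces the same order as $\mathit{lex}$. So $\mathit{ll}$ preserves $\Gamma$, again a contradiction. Now apply Theorem 5(d) to $\Gamma\cup\{<\}$. □

## Lower Bounds

We start from the observation behind the algorithm of Jonsson and Bäckström (1996, Lemmas 13 and 14): a disequation removes either all of a convex set or a negligible part of it.

**Lemma 7** Let $T$ be a finite non-empty subset of a gadget $\hat R$. Then $\hat R$ contains a dense subset of $\operatorname{conv}T$ that is open in the affine hull $\operatorname{aff}T$.

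**Proof:** Extend each point of $T$ to a solution of $\Phi_R$, and call the resulting set $T'$. Consider a DLR in $\Phi_R$. If one of its disequations holds at some point of $T'$, then it holds on a dense open subset of $\operatorname{aff}T'$. Otherwise its convex member holds on $T'$, and hence on $\operatorname{conv}T'$. So $\Phi_R$ holds on a dense open subset of the relative interior of $\operatorname{conv}T'$.

The projection from $\operatorname{aff}T'$ onto $\operatorname{aff}T$ is a surjective affine map. It is therefore open and continuous, and it maps $\operatorname{conv}T'$ onto $\operatorname{conv}T$. The lemma follows. □

Given a representation $a$ of a set $F$, we use the following notation.

- $L$ is the affine hull of $a(F)$.
- $\Omega$ is the interior of $\operatorname{conv}a(F)$ in $L$.
- $T_R$ is the image of $R\cap F^r$ under $a$.
- $P_R$ is the interior of $\operatorname{conv}T_R$ in $L^r$.

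The *barycentre* of $R$ is the average of $(a_{t_1},\dots,a_{t_r})$ over $t\in R\cap F^r$. It lies in $P_R$ whenever $\operatorname{aff}T_R=L^r$. Recall also that the open segment between a point of $P_R$ and a point of $\operatorname{conv}T_R$ lies in $P_R$.

**Lemma 8** Let $I$ be an instance in which no constraint repeats a variable. If $I$ is satisfiable over $L$ when each $R$ is read as $P_R$, then the encoding accepts $I$.

**Proof:** Let $V$ be the set of variables. The solutions in question form a non-empty open set $W\subseteq L^V$. For each constraint, the projection $L^V\to L^r$ to its variables is open and continuous, since these variables are distinct. By Lemma 7, the gadget of the constraint holds on a dense open subset of $W$. Finitely many such subsets have a common point. □

**Lemma 9** Let $s=\min F$, and suppose that $a(F\setminus\{s\})$ has affine hull $L$. Then $(v,v,v')\in P_M$ for all $v,v'\in\Omega$.

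**Proof:** The set $T_M$ contains $(a_i,a_j,a_s)$ for all $i,j\ne s$, so its affine hull contains $L\times L\times\{a_s\}$. It also contains $(a_i,a_i,a_j)$ for all $i,j$. Hence $\operatorname{aff}T_M=L^3$, and $\operatorname{conv}T_M$ contains
$$Z=\{(v,v,v'):v,v'\in\operatorname{conv}a(F)\}.$$
By symmetry, the barycentre of $M$ has the form $(b,b,b')$. If $v,v'\in\Omega$, the segment from $(b,b,b')$ to $(v,v,v')$ can be prolonged inside $Z$. So $(v,v,v')\in P_M$. □

We can now prove the claim about the alarms.

**Theorem 10** Suppose that an encoding of $\{M,\ne\}$ has a representation of $[N]$ and rejects the unsatisfiable instance
$$M(x,y,z),\quad M(y,z,x),\quad x\ne y,\quad y\ne z.$$
Then its dimension is at least $N-1$.

**Proof:** The instance is unsatisfiable because it implies both $z<x$ and $x<z$. Suppose that $d<N-1$. Then $a_1,\dots,a_N$ are affinely dependent, so some $a_s$ lies in the affine hull of $a_{s+1},\dots,a_N$. Let $F=\{s,\dots,N\}$, and let $c\in\Omega$ be the average of the $a_t$ with $t\in F$.

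By Lemma 9, $(c,c,c)\in P_M$. The affine hull of $T_{\ne}$ contains $\{a_s\}\times L$ and $L\times\{a_s\}$, so it is $L^2$. The barycentre of $\ne$ is $(c,c)$, which therefore lies in $P_{\ne}$. Assign $c$ to all three variables. By Lemma 8 the instance is accepted, a contradiction. □

With $<$ in place of $\ne$, larger instances are needed.

**Lemma 11** Let $a$ be a representation of $[2d+3]$ for a $d$-dimensional encoding of a language containing $<$. There is an $F\subseteq[2d+3]$ such that $a(F\setminus\{\min F\})$ has affine hull $L$, and the barycentre $(u,w)$ of $<$ lies in $P_<\subseteq\Omega^2$.

**Proof:** For $j=0,\dots,d+1$, let $F_j=\{1+j,\dots,2d+3-j\}$. The $d+2$ affine hulls of the sets $a(F_j)$ are nested and non-empty. So those of $F_j$ and $F_{j+1}$ coincide for some $j$. Take $F=F_j$, with least element $s$ and greatest element $e$. Then $\operatorname{aff}T_<$ contains $\{a_s\}\times L$ and $L\times\{a_e\}$, so it is $L^2$. Finally, $P_<$ is an open subset of $(\operatorname{conv}a(F))^2$, so it lies in $\Omega^2$. □

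**Theorem 12** The language $\{<,M\}$ has no correct encoding, in any dimension.

**Proof:** For $k\ge2$, let $I_k$ have the variables $x_0,\dots,x_k$ and the constraints
$$x_0<x_k,\qquad M(x_i,x_{i+1},x_{i+2})\quad(0\le i<k),$$
where $x_{k+1}$ means $x_0$. In a solution, $x_k$ does not take the least value. So for some $i$, exactly one of $x_i,x_{i+1}$ takes the least value. Then $x_{i+2}$ must be smaller still. Hence $I_k$ is unsatisfiable.

Suppose that there is a correct encoding, and take $F,u,w$ from Lemma 11. The triples $(v,v,v')$ with $v,v'$ on the segment $[u,w]$ form a compact set. By Lemma 9, this set lies in the open set $P_M$. For large $k$, the assignment $x_i=u+\frac ik(w-u)$ therefore puts every $M$-constraint in $P_M$. It also puts $(x_0,x_k)$ in $P_<$. By Lemma 8, $I_k$ is accepted, a contradiction. □

With the relation $O$ we can cross the segment exponentially faster.

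**Theorem 13** There is a constant $c>0$ such that, for all large $n$, every $n$-correct encoding of $\{<,O\}$ has size at least $n^c$.

**Proof:** Let the size be $\sigma$. We show that $n$ is bounded by a fixed polynomial in $\sigma$. Since $d\le\sigma$, we may assume that $n\ge2d+3$.

The representations of $[2d+3]$ are given by a satisfiable set of Horn DLRs of polynomial size. Fix a solution, choose a true member of each DLR, and replace each chosen disequation by a true strict inequality. The resulting linear system has a solution of polynomial bit length (Schrijver 1986). Use this solution as $a$, and take $F,u,w$ from Lemma 11.

The relation $O$ contains $(i,i,j)$ and $(i,j,i)$ for all $i,j$. So for $v_1,\dots,v_4\in\Omega$, the set $\operatorname{conv}T_O$ contains the midpoint of $(v_1,v_1,v_2)$ and $(v_3,v_4,v_3)$. This midpoint is a surjective affine function $L^4\to L^3$, so the image of $\Omega^4$ is open. In particular,
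$$\Big(v,\frac{v+w}2,\frac{v+w}2\Big)\in P_O\qquad\text{for all }v\in\Omega.\tag{1}$$

Taking $v=w$ gives $(w,w,w)\in P_O$. Hence the largest $\lambda\le1$ with $(w+\lambda(u-w),w,w)\in\operatorname{conv}T_O$ is positive. It is the optimum of a linear program of polynomial size, so it exceeds $2^{-m}$ for some $m$ polynomial in $\sigma$. Consequently,
$$(w+2^{-m}(u-w),w,w)\in P_O.\tag{2}$$

Now take variables $y_j,z_j$ for $0\le j\le m+1$, with the constraints
$$O(y_j,y_{j+1},z_{j+1}),\quad O(z_j,y_{j+1},z_{j+1})\quad(0\le j\le m),\qquad y_0<y_{m+1},\quad y_0<z_{m+1}.$$
The $O$-constraints imply $y_0\ge\min(y_{m+1},z_{m+1})$, so this instance is unsatisfiable. Put $y_j=z_j=w+2^{-j}(u-w)$ for $j\le m$, and $y_{m+1}=z_{m+1}=w$. By (1), (2) and Lemma 8, the instance is accepted. Thus $n<2m+4$. □

For a prime $p$, let $\Delta_p$ be the language over $\mathbb Z_p$ consisting of $x+y+z=0$ and $x+y+z=1$.

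**Theorem 14** The language $\{X\}$ has no 4-correct encoding, and $\Delta_p$ has no $\max(3,p)$-correct encoding.

**Proof:** Suppose otherwise, and take a representation of $F=[3]$ or of $F=\mathbb Z_p$, respectively. We first show that $\operatorname{aff}T_R=L^3$ for each relation $R$ concerned. An affine function on $L^3$ that vanishes on $T_R$ gives functions $f,g,h$ on $F$ with $f(x)+g(y)+h(z)=0$ on $R\cap F^3$. It suffices to show that $f,g,h$ are constant.

For $\Delta_p$, averaging over the tuples with a given $x$ shows that $f$ is constant, and likewise for $g$ and $h$.

For $X$, the tuples $(1,1,2)$ and $(1,1,3)$ give $h(2)=h(3)$, and similarly for $f$ and $g$. The tuple $(2,2,3)$ then gives $f(2)+g(2)+h(2)=0$. Write $f'=f(1)-f(2)$, and define $g',h'$ in the same way. The permutations of $(1,1,2)$ give $f'+g'=f'+h'=g'+h'=0$. So $f'=g'=h'=0$.

In each language, all relations have the same barycentre, and it has the form $(c,c,c)$. By Lemma 8, every instance without repeated variables in a constraint is accepted. For $\Delta_p$, this includes the two equations on the same three variables. For $X$, it includes the instance that imposes $X$ on each triple out of four variables. That instance is unsatisfiable, since no non-empty subset of a four-element set meets every triple in zero or two elements. □

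## Matching Encodings

We continue with the constructions, beginning with the only non-trivial case in which a fixed encoding exists.

**Lemma 15** A temporal language preserved by $\mathit{ll}$ has a correct encoding of dimension 1.

**Proof:** Replace each clause in Theorem 5(b) by the Horn DLR
$$(m-1)x_1\ge x_2+\dots+x_m\ \lor\ \bigvee_i y_i\ne z_i,$$
with a strict inequality if $x_1=\dots=x_m$ is omitted. This DLR implies the clause, so accepted instances are satisfiable.

Conversely, take a solution in integers and replace each value $t$ by $-K^{-t}$, where $K\ge2$ is at least every $m$ that occurs. The order is unchanged, so true disequations stay true, and $x_1=\dots=x_m$ gives the weak inequality. If $x_1>x_j$ for some $2\le j\le m$, then, since all values are negative,
$$x_2+\dots+x_m\le x_j\le Kx_1<(m-1)x_1.\qquad\square$$

Let $R$ be an $r$-ary temporal relation and $\emptyset\ne S\subseteq[r]$. For a tuple $t$, let $\operatorname{first}_S(t)$ be the set of $i\in S$ at which $t$ attains its minimum over $S$. Put $\mathcal F(R,S)=\{\operatorname{first}_S(t):t\in R\}$.

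**Lemma 16** Let $\Gamma$ be temporal, $R\in\Gamma$ and $A,B\in\mathcal F=\mathcal F(R,S)$.

1. If $\min$ preserves $\Gamma$, then $A\cup B\in\mathcal F$.
2. If $\mathit{mi}$ preserves $\Gamma$ and $A\cap B\ne\emptyset$, then $A\cap B\in\mathcal F$.
3. If $\mathit{mi}$ preserves $\Gamma$, $A\cap B=\emptyset$, and $\Gamma$ pp-defines $<$ but not $\ne$, then $A\cup B\in\mathcal F$.

**Proof:** Choose tuples $s,t\in R$ that give $A$ and $B$, shifted so that both have minimum 0 over $S$. The tuples $\min(s,t)$ and $\mathit{mi}(s,t)$ prove (1) and (2).

For (3), let $\varphi(x,y)$ say that $R$ contains a tuple that equals $x$ on $A$, equals $y$ on $B$, and exceeds both on the rest of $S$. This is a pp-definition. The tuples $\mathit{mi}(s,t)$ and $\mathit{mi}(t,s)$ show that $\varphi$ holds whenever $x\ne y$. It cannot define $\ne$, so it also holds when $x=y$. □

The next lemma is the principle behind the free-set algorithms of Bodirsky and Kára (2010). Let $U$ be a set of variables of an instance. Call a non-empty $G\subseteq U$ *free in $U$* if the following holds for every constraint $R(x_1,\dots,x_r)$ and every non-empty $S$ with $\{x_i:i\in S\}\subseteq U$: the set $G_S=\{i\in S:x_i\in G\}$ is empty or belongs to $\mathcal F(R,S)$.

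**Lemma 17** Let $\Gamma$ be a temporal language preserved by $\min$ or $\mathit{mi}$. If every non-empty set of variables of an instance has a free subset, then the instance is satisfiable.

**Proof:** Repeatedly remove a free subset of the remaining variables, and give the variables removed in round $j$ the value $j$. Let $t$ be the resulting tuple on a constraint with relation $R$. For every $S$, the first round that removes a variable indexed by $S$ shows that $\operatorname{first}_S(t)\in\mathcal F(R,S)$.

Consider a clause in the definition of $R$ from Theorem 5(a), and let $S$ be its set of coordinates. The clause is false exactly when $\operatorname{first}_S$ contains $x$ and all $y_i$ compared by $\ne$, but no $y_i$ compared by $\ge$. Its truth thus depends only on $\operatorname{first}_S$. Since $t$ agrees in this respect with a tuple of $R$, it satisfies the clause. □

**Lemma 18** If $\mathit{mi}$ preserves a temporal language $\Gamma$, then $d_\Gamma(n)\le n-1$ for $n\ge2$.

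**Proof:** Represent $x$ by non-negative variables $x^1,\dots,x^{n-1}$, and put $x^0=0$ and $x^n=1$. For each $R$ and $S$, each non-empty $A\subseteq S$ outside $\mathcal F(R,S)$, and each $k\in[n]$, the gadget of $R$ contains the Horn DLR
$$\Big(\bigwedge_{i\in S}x_i^{k-1}=0\ \land\ \bigwedge_{i\in A}x_i^k=x_{\min A}^k\Big)\ \to\ x_{\min A}^k\le b.$$
If no member of $\mathcal F(R,S)$ contains $A$, we take $b=0$. Otherwise, by Lemma 16(2), the intersection of all members containing $A$ is itself a member. It therefore contains some $j\notin A$, and we take $b=x_j^k$.

Given a solution with values in $[n]$, put $x^k=1$ if $x\le k$, and $x^k=0$ otherwise. Suppose that the premise holds and $x_{\min A}^k=1$. Then the minimum over $S$ is $k$, and $A\subseteq\operatorname{first}_S$. Hence $j$ exists and lies in $\operatorname{first}_S$, so $b=1$. Thus the instance is accepted.

Conversely, take an accepting assignment and a non-empty set $U$ of variables. Let $k$ be least such that $x^k>0$ for some $x\in U$, and let $G$ consist of the $x\in U$ that maximize $x^k$. Suppose that some $G_S$ is non-empty and outside $\mathcal F(R,S)$. Then the DLR for $A=G_S$ has a true premise and a false conclusion. So $G$ is free, and Lemma 17 applies. □

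When $\ne$ is not pp-definable, the time levels can instead be stored as orders of magnitude of a single number. Simulating minima by sums of powers is a known device in reductions from games to linear programming (Schewe 2009; Allamigeon *et al.* 2014). The $\mathit{mi}$ case below requires a different rounding.

**Lemma 19** Let $\Gamma$ be temporal. Suppose that $\min$ preserves $\Gamma$, or that $\mathit{mi}$ preserves $\Gamma$ and $\Gamma$ pp-defines $<$ but not $\ne$. Then $\Gamma$ has an $n$-correct encoding of dimension 1, consisting of $O(1)$ linear inequalities with $O(n)$-bit coefficients.

**Proof:** Let $r$ bound the arities, let $K$ be a large integer depending only on $\Gamma$, and put $\varepsilon=K^{-(n+1)}$. The gadget of $R$ requires its arguments $v_i$ to be positive. For each $S$ it has auxiliary variables $\lambda_B\ge0$, for $B\in\mathcal F=\mathcal F(R,S)$, and it requires
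$$u_i\le v_i\le u_i+\varepsilon\sum_{j\in S}v_j\quad(i\in S),\qquad\text{where }u_i=\sum_{B\ni i}\lambda_B.$$

Given a solution in integers, replace each value $t$ by $\varepsilon^t$. Let $\lambda_B=\max_{i\in S}v_i$ for $B=\operatorname{first}_S$, and let the other $\lambda_B$ be 0. This satisfies the gadgets.

Conversely, take an accepting assignment $v$ for an instance with at most $n$ variables, and a non-empty set $U$ of variables. By Lemma 17, it suffices to find a free subset of $U$. The gadgets are homogeneous, so we may assume that $\max_{x\in U}v_x=1$. For every $S$ whose variables lie in $U$, we then have $u_i\le v_i\le u_i+r\varepsilon$.

*The $\min$ case.* Choose $\delta\in\{K^{-1},\dots,K^{-(n+1)}\}$ such that no $v_x$ with $x\in U$ lies in $[\delta,K\delta)$. This is possible because the $n+1$ intervals are disjoint. Let $G=\{x\in U:v_x\ge K\delta\}$, which is non-empty.

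Take $K\ge2^r+r$. If $i\in G_S$, then $u_i\ge2^r\delta$, so some $B\ni i$ has $\lambda_B\ge\delta$. Every $j\in B$ then has $v_j\ge\delta$, and so $B\subseteq G_S$. Thus $G_S$ is a union of members of $\mathcal F$. By Lemma 16(1), $G$ is free.

*The $\mathit{mi}$ case.* We first show that, for any non-zero vector $u$ of the above form, the set $A$ of coordinates at which $u$ is maximal belongs to $\mathcal F$. Let $\mathcal B_i=\{B\ni i:\lambda_B>0\}$. For $i\in A$, put $C_i=\bigcap\mathcal B_i$. This set contains $i$, and it lies in $\mathcal F$ by Lemma 16(2). If $j\in C_i$, then $\mathcal B_j\supseteq\mathcal B_i$, and maximality of $u_i$ forces $\mathcal B_j=\mathcal B_i$. So $j\in A$ and $C_j=C_i$. The sets $C_i$ therefore partition $A$, and $A\in\mathcal F$ by Lemma 16(3).

We need a version of this that tolerates errors. Let $\Pi$ be the polytope of all vectors $u$ of the above form with entries at most 1. Fix a non-empty $A\subseteq S$ outside $\mathcal F$, and put $\phi(u)=\sum_{i\in A}(1-u_i)$. Consider the constant function 1 and the functions $1-u_j$ for $j\in S\setminus A$. If each of them were positive somewhere on the face $\phi=0$ of $\Pi$, then the average of these points would be maximal exactly on $A$. This is impossible, so one of the functions, say $\psi$, vanishes on that (possibly empty) face. Checking the finitely many vertices gives a constant $C>0$ with
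$$\psi\le C\phi\quad\text{on }\Pi.\tag{3}$$
One $C$ works for all $R,S,A$. Take $K\ge Cr(r+1)$.

Choose $\delta$ from the same set as before, now such that no $1-v_x$ with $x\in U$ lies in $[\delta,K\delta)$. Let $G=\{x\in U:1-v_x<\delta\}$, which is non-empty. Suppose that $A=G_S$ is non-empty and outside $\mathcal F$. The vector $u$ of the gadget lies in $\Pi$ and satisfies $\psi(u)\ge K\delta$ and $\phi(u)<r(r+1)\delta$. This contradicts (3), so $G$ is free. □

The lower and upper bounds now combine into the classification.

**Theorem 20** Let $\Gamma$ be a finite temporal language.

1. If $\Gamma$ is preserved by a constant, by $\mathit{ll}$, or by the dual of $\mathit{ll}$, then it has a correct encoding of dimension 1.

Otherwise $\Gamma$ has no correct encoding in any dimension, and exactly one of the following holds.

2. $\Gamma$ is preserved by $\min$, $\mathit{mi}$ or one of their duals, and does not pp-define $\ne$. Then $d_\Gamma(n)=1$, with encodings of size $O(n)$.
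3. $\Gamma$ is preserved by $\mathit{mi}$ or its dual, and pp-defines $\ne$. Then $d_\Gamma(n)=\Theta(n)$. If $\Gamma$ contains $M$ and $\ne$, then $d_\Gamma(n)=n-1$ for all $n\ge3$.
4. $\Gamma$ is preserved by none of $\min$, $\mathit{mi}$ and their duals. Then $d_\Gamma(n)=\infty$ for all large $n$.

**Proof:** If a constant preserves $\Gamma$, then every instance is satisfiable. The rest of case 1 is Lemma 15. Cases 2–4 are exhaustive because neither $\min$ nor its dual preserves $\ne$.

In cases 2 and 3 we may assume, by duality, that $\min$ or $\mathit{mi}$ preserves $\Gamma$. By Lemma 6, $\Gamma$ pp-defines $<$, and it pp-defines $M$ or its dual. Theorems 10 and 12 apply equally to the dual of $M$. Lemma 4(1) and Theorem 12 therefore exclude a correct encoding. The upper bounds are Lemmas 18 and 19.

In case 3, let $n$ be large and take an $n$-correct encoding of dimension $d$. By Lemma 4, it gives a 3-correct encoding of $\{M,\ne\}$ of dimension $d$ with a representation of $[N]$, where $N=\lfloor(n-q)/(q+1)\rfloor$. Theorem 10 gives $d\ge N-1$. If $\Gamma$ contains $M$ and $\ne$, then Theorem 10 applies directly with $N=n$.

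In case 4, note that one-in-three pp-defines every Boolean relation (Schaefer 1978). By Theorem 5(e), $\Gamma$ thus pp-constructs $\{X\}$ or $\Delta_2$. Apply Lemma 4(1) and Theorem 14. □

The languages $\{x>y\lor x>z\}$, $\{<,O\}$, $\{M,\ne\}$ and $\{X\}$ fall under cases 1, 2, 3 and 4, respectively. All four are tractable (Bodirsky & Kára 2010). By Theorem 13, the size bound in case 2 cannot in general be lowered to $n^{o(1)}$.

## Finite Domains

A language over a finite domain has *bounded width* if enforcing some fixed level of local consistency decides satisfiability. Linear inequalities alone cannot encode all such languages. A convex gadget for 2-colouring contains $(a_0,a_1)$ and $(a_1,a_0)$, hence their midpoint, and so it accepts odd cycles. We show that adding disequations is enough.

We use the following notion of Barto and Kozik (2016). Consider a simple graph without isolated nodes. Give each node $y$ a non-empty set $D_y$, and each edge a relation $D_{yz}\subseteq D_y\times D_z$ that projects onto both factors, with $D_{zy}$ its converse. For a walk $p$ from $y$ and $A\subseteq D_y$, let $A+p$ be the set reached from $A$ along the relations of $p$. Write $-p$ for the reversed walk. This binary instance is a *weak Prague instance* if, for all closed walks $p,q$ at a node $y$ and all $A\subseteq D_y$,
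$$A+p=A\ \Rightarrow\ A+(-p)=A,\qquad A+p+q=A\ \Rightarrow\ A+p=A.$$

**Theorem 21**

(a) (Barto & Kozik 2016, Theorem 5.5) A weak Prague instance whose relations belong to a language of bounded width is satisfiable.

(b) (Barto & Kozik 2014; see Bodirsky & Rydval 2023, Theorem 1.1) A finite-domain language without bounded width pp-constructs $\Delta_p$ for some prime $p$.

**Theorem 22** Let $\Gamma$ be a language over a finite domain $D$. If $\Gamma$ has bounded width, then it has a correct encoding of dimension at most $|D|$. Otherwise $d_\Gamma(n)=\infty$ for all large $n$.

**Proof:** The second claim follows from Theorem 21(b), Lemma 4(1) and Theorem 14.

For the first, we may replace $\Gamma$ by its core, which has the same satisfiable instances. Let $\mathcal C$ be the set of idempotent operations preserving $\Gamma$, and let $r$ bound the arities. We regard $D$ and the relations of $\Gamma$ as subsets of $D^r$ by repeating the last entry. The language of all non-empty binary relations on $D^r$ preserved by $\mathcal C$ has bounded width (Barto & Kozik 2016, Theorems 3.3 and 3.7).

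*The encoding.* Represent $x$ by a probability distribution $\mu_x$ on $D$. The gadget of a constraint $c=R(x_1,\dots,x_k)$ asks for a distribution $\mu_c$ on $R$ with marginals $\mu_{x_1},\dots,\mu_{x_k}$. For each $\mu$ among these $k+1$ distributions, and all disjoint subsets $A,B$ of its domain, it also contains
$$\mu(A)\ne\mu(B)\ \lor\ \mu(A)\le0.\tag{4}$$
Point masses satisfy (4), so satisfiable instances are accepted.

Now take an accepting assignment. By (4), distinct subsets of the support of any one of its distributions have distinct measures.

*The binary instance.* Form a graph with a node for each variable $x$, each constraint $c$, and each position $(c,i)$. Join $(c,i)$ to $c$ and to $x_i$, and give it the distribution $\mu_{x_i}$. Each edge carries a natural joint distribution, which is concentrated on the graph of the $i$th projection or on equality.

Let $J$ be the binary instance formed by the supports $D_y$ and $D_{yz}$. Let $\bar J$ be formed by their closures $\bar D_y$ and $\bar D_{yz}$ under $\mathcal C$. Each $\bar D_{yz}$ projects onto both factors, and a solution of $\bar J$ gives a solution of the original instance. By Theorem 21(a), it remains to show that $\bar J$ is a weak Prague instance.

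*Walks in $J$.* For an edge $yz$ and $A\subseteq D_y$, we have $\mu_z(A+yz)\ge\mu_y(A)$. Equality holds only if $A+yz+zy=A$.

Fix a closed walk $p$ of positive length at a node $x$. Call two values, each at some node of $p$, *linked* if they are connected through the relations on the edges of $p$, used in either direction. Start with a singleton $\{a\}$ at any position of $p$, and follow $p$ periodically. The measure of the set reached never decreases, so it is eventually constant. From then on, by (4), the same set $A_y$ is reached at every visit to a node $y$. By the equality case above, these sets together are closed under linkedness. They are non-empty and contain only values linked to $a$, so they contain exactly those values. Hence every sufficiently long segment of the periodic walk, from a node $y$ to a node $z$, relates exactly the linked pairs in $D_y\times D_z$.

*Walks in $\bar J$.* In $\bar J$, the relation given by such a segment contains these pairs and is closed under $\mathcal C$. So it contains $\bar D_{yz}$ if $y$ and $z$ are joined by an edge of $p$, and it contains equality on $\bar D_y$ if $y=z$. Concatenating segments, we see that if $a,b\in\bar D_x$ are linked in $\bar J$, then some repetition of $p$ leads from $a$ to $b$.

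Suppose now that $A\subseteq\bar D_x$ and $A+p=A$. Then $A$ is closed under linkedness within $\bar D_x$. Let $q$ be any closed walk at $x$ that uses only edges of $p$. We get $A+q\subseteq A$. Every element of $A$ has a predecessor along $q$, which is linked to it and so lies in $A$. Thus $A+q=A$. Both conditions for a weak Prague instance are special cases of this. □

The argument with non-decreasing measures, and the passage to closures, follow the treatment of semidefinite relaxations by Barto and Kozik (2016). Brady (2022) discusses how the first Prague condition relates to the basic linear relaxation. The new point is that the Horn DLRs (4) supply the second condition.

## Comparison

We first return to Meiri (1991). His tractable classes include convex point-algebra networks whose variables range over finite sets, or over finite unions of intervals. Both classes contain the language $\Gamma_N$ consisting of equality and all non-empty subsets of $[N]$. This language has bounded width, so dimension $N$ suffices by Theorem 22. No fixed dimension works for all $N$.

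**Theorem 23** Every $N$-correct encoding of $\Gamma_N$ has dimension at least $(N-1)/2$.

**Proof:** Suppose that $N\ge2d+2$, and take a representation of $[N]$. Choose a minimal non-empty $F\subseteq[N]$ with $|F|\ge2e+2$, where $e$ is the dimension of $L=\operatorname{aff}a(F)$. By minimality, $a(F\setminus\{t\})$ spans $L$ for each $t\in F$. Let $P_t$ be the interior of its convex hull.

Suppose that the $P_t$ have no common point. Write each $P_t$ as a system of strict facet inequalities $f>0$. By Motzkin's transposition theorem, some non-trivial non-negative combination of these functions is a constant at most 0. The non-negative combinations that are constant form a pointed cone, so we can choose ours on an extreme ray. It then involves $m\ge2$ functions whose linear parts have rank $m-1\le e$.

Delete from $F$ the at most $m$ indices $t$ from which these functions came. At each remaining point all $m$ functions are non-negative, and hence zero. So the remaining points span dimension at most $e-m+1$. Their number is at least $2e+2-m\ge2(e-m+1)+2$, which contradicts minimality.

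The $P_t$ therefore have a non-empty open intersection. By Lemma 7, it contains a point $c$ that lies in the gadget of every $F\setminus\{t\}$, with $(c,c)$ in the gadget of equality. So the encoding accepts the unsatisfiable instance with constraints $x_t\in F\setminus\{t\}$ and $x_s=x_t$, for $s,t\in F$. □

Bodirsky, Jonsson, and von Oertzen (2012) proved a different maximality result: adding to linear programming any semilinear relation that Horn DLRs cannot define gives an NP-hard problem. That result concerns definitions and does not restrict encodings, as Lemma 15 shows.

Rydval and Spiess (2026) study reductions by gadgets that grow with $n$. They reduce the languages in cases 1–3 of Theorem 20 to ORD-Horn by gadgets of polynomial size. The finiteness of $d_\Gamma(n)$ in these cases is thus due to them. The boundary of case 4 is the known boundary of fixed-point logic with counting (Bodirsky & Rydval 2023), and Rydval and Spiess show that their efficient reductions preserve definability in that logic. Theorem 14 is a direct geometric argument that needs no efficiency assumption.

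Cases 1–3 all lie inside fixed-point logic, so definability in it cannot separate them. To our knowledge, their separation for Horn DLRs, the bounds on dimension and size, and the encoding in Theorem 22 are new.

## Discussion

Linearity plays a small part in the lower bounds. The proofs of Lemmas 4 and 7 are unchanged if a clause may contain polynomial disequations together with one condition of membership in an arbitrary convex set. All our lower bounds except Theorem 13, which counts bits, therefore hold for such clauses too. In particular, replacing linear by semidefinite programming does not move any language to a better case of Theorem 20.

Our results concern translations that treat each constraint separately and attach real variables to single time points. They do not exclude arbitrary polynomial-time reductions, which exist for every tractable language. We do not know whether variables attached to pairs or triples of time points would allow fixed translations in cases 2 and 3. We have also not determined the optimal size for each language in case 2.

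## Conclusion

We have classified the finite temporal languages, and the languages over finite domains, by their constraint-by-constraint encodings as Horn DLRs. Fixed encodings exist exactly for the temporal languages preserved by a constant, by $\mathit{ll}$ or by its dual, and for the finite-domain languages of bounded width. Every other temporal language needs growing gadgets in dimension 1, needs dimension $\Theta(n)$, or has no encoding for large $n$.

## References

Allamigeon, X.; Benchimol, P.; Gaubert, S.; and Joswig, M. 2014. Combinatorial simplex algorithms can solve mean payoff games. *SIAM Journal on Optimization* 24(4).

Barto, L., and Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM* 61(1).

Barto, L., and Kozik, M. 2016. Robustly solvable constraint satisfaction problems. *SIAM Journal on Computing* 45(4). Numbering as in arXiv:1512.01157.

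Bodirsky, M., and Kára, J. 2010. The complexity of temporal constraint satisfaction problems. *Journal of the ACM* 57(2).

Bodirsky, M., and Rydval, J. 2023. On the descriptive complexity of temporal constraint satisfaction problems. *Journal of the ACM* 70(1). Numbering as in arXiv:2002.09451.

Bodirsky, M.; Greiner, J.; and Rydval, J. 2022. Tractable combinations of temporal CSPs. *Logical Methods in Computer Science* 18(2).

Bodirsky, M.; Jonsson, P.; and von Oertzen, T. 2012. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science* 8(4).

Brady, Z. 2022. Notes on CSPs and polymorphisms. arXiv:2210.07383.

Fishburn, P. C., and Graham, R. L. 1993. Lexicographic Ramsey numbers. *Journal of Combinatorial Theory, Series A* 62(2).

Jonsson, P., and Bäckström, C. 1996. A linear-programming approach to temporal reasoning. In *Proceedings of AAAI-96*.

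Koubarakis, M. 2001. Tractable disjunctions of linear constraints: Basic results and applications to temporal reasoning. *Theoretical Computer Science* 266.

Meiri, I. 1991. Combining qualitative and quantitative constraints in temporal reasoning. In *Proceedings of AAAI-91*, 260–267.

Rydval, J., and Spiess, C. 2026. Sampling as a reduction between constraint satisfaction problems. arXiv:2612.39370.

Schaefer, T. J. 1978. The complexity of satisfiability problems. In *Proceedings of STOC-78*.

Schewe, S. 2009. From parity and payoff games to linear programming. In *Proceedings of MFCS-09*.

Schrijver, A. 1986. *Theory of Linear and Integer Programming.* Wiley.
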